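# Exact Convergence Constants for Experiment Design in Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** When experiments are chosen by running policies in a known Markov chain, the realized allocation of measurements is random. Mutný, Janik and Krause (2023) bounded the suboptimality of their algorithm MARKOV-DESIGN after $T$ episodes in terms of gradient and smoothness constants along its path. They conjectured an expected rate of $O(\log T/T)$. We prove the rate $O(1/T)$ for full-parameter D- and A-design. We then determine the best expected suboptimality of *any* adaptive design. It is $(\kappa_1+o(1))/\sqrt T$ for convex objectives and $(\kappa_2+o(1))/T$ for smooth ones, where $\kappa_1,\kappa_2$ are values of a Gaussian design problem. The optimum need not be unique or nondegenerate. In two broad cases the constants are explicit and are attained by re-planning once. On some chains this is polynomially faster than MARKOV-DESIGN.

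## 1 Introduction

Optimal experiment design spreads a budget of measurements so that an unknown quantity can be estimated accurately. Mutný et al. (2023) study this task when measurements are collected along trajectories of a known controlled Markov chain. The designer picks a policy in each episode, and the transitions then decide what is measured.

**Quantity of interest.** We study $F(\eta_T)-F(\eta^*)$, where $F$ is the design objective, $\eta_T$ is the empirical distribution of $T$ trajectories, and $\eta^*$ is the best trajectory distribution of a policy. Mutný et al. bound this gap with high probability, after smoothing $F$, and in expectation. Their bounds are
$$O\Big(\frac1T\sqrt{\textstyle\sum_t\|\nabla F(\eta_t)\|_\infty^2\log(T/\delta)}\Big)\qquad\text{and}\qquad O\Big(\frac1T\sum_t\frac{L_t}{1+t}\Big),$$
with local smoothness constants $L_t$. For design objectives, the gradients and the $L_t$ can grow polynomially with $T$. Controlling them is left open there, and no lower bound on the rate is given.

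**Correction.** Transition noise displaces the allocation by about $T^{-1/2}$. Later episodes can undo part of this displacement at negligible cost. A good design should therefore choose, among all optimal allocations, one whose noise is easiest to undo. We show that this choice determines the leading term of the gap.

**Contribution.**

- For full-parameter D- and A-design, unmodified MARKOV-DESIGN has expected gap $O(1/T)$. This proves the conjectured rate for these objectives and removes its logarithm (Theorem 1).
- For general convex objectives, we find the leading constant of the best adaptive design, with matching upper and lower bounds (Theorem 2). This is our main result.
- If the optimal visitation is unique, or strict complementarity holds, one re-planning step attains this constant. In the second case our algorithm is within $O(T^{-3/2}\log T)$ of the best adaptive design (Theorem 3), whereas MARKOV-DESIGN can be $\Omega(1/T)$ away.

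## 2 Background and Related Work

**Environment.** The states $\mathcal X$ and actions $\mathcal A$ are finite. The initial law $p_0$, the transitions $p(x'|x,a)$ and the horizon $H$ are known. Let $\mathcal P$ be the set of laws of $\tau=(x_0,a_0,\dots,x_{H-1},a_{H-1})$ under randomized, history-dependent policies. It is a polytope whose vertices come from deterministic policies.

Each $q\in\mathcal P$ has time-indexed visitations $d(q)=(d_h(x,a))$. These form the polytope $\mathcal D$ of nonnegative solutions of the flow equations, and each $d\in\mathcal D$ is realized by a Markov policy (Puterman, 1994).

A *design* picks $q_t\in\mathcal P$ using the past and its own randomness, and observes $\tau_t\sim q_t$. We write $\eta_t=\frac1t\sum_{i\le t}\delta_{\tau_i}$.

### 2.1 Related Work

**Experiment Design.** The closest work is Mutný et al. (2023), whose method extends the sequential algorithm of Wynn (1970). Berthet and Perchet (2017) analyze the same Frank-Wolfe iteration with noisy gradients and obtain rates of $1/T$ up to logarithms. Harks (2026) proves $O(1/t)$ bounds for the deterministic iteration on polytopes, with continuously differentiable gradients and a coercivity condition. Theorem 1 also uses identification of the optimal face, as he does. In our setting the steps are random and the objective has no uniform smoothness bound.

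**Convex RL.** Hazan et al. (2019) and Zahavy et al. (2021) minimize convex functions of expected visitations. For Lipschitz objectives, Mutti et al. (2022) bound the error from using finitely many trajectories by $\tilde O(T^{-1/2})$. Wagenmaker and Jamieson (2022) study design with unknown dynamics. These works do not identify the optimal constant.

**Gaussian approximation.** Gaussian limits of controlled averages and fluctuations are known (Peng, 2010; Chen et al., 2022). Lemma 5 is a one-sided version of such results, proved by mollification in the manner of Krylov (1999). They do not apply directly here, because our rescaled loss becomes infinite whenever the average misses the optimal set. Lemma 6 enforces this constraint almost surely.

Yan et al. (2024) use a Gaussian correction for restless bandits, with a covariance fixed by a unique fluid optimum. Here the covariance is controlled. Re-solving late in the horizon is an idea from revenue management (Reiman and Wang, 2008; Bumpensanti and Wang, 2020). The expansions in Lemma 1 are of a kind standard in perturbation analysis (Bonnans and Shapiro, 2000).

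### 2.2 Estimation

A trajectory provides the information $I(\tau)=\sum_h I(x_h,a_h)$. In kernel regression, $I(x,a)=\sigma_{x,a}^{-2}\Phi(x,a)\Phi(x,a)^\top$, which we view as a matrix on the span of the reachable features. Write
$$\mu(q)=\mathbb E_{\tau\sim q}I(\tau),\qquad \Sigma(q)=\operatorname{Cov}_{\tau\sim q}I(\tau),\qquad K=\mu(\mathcal P).$$
To estimate a linear functional $\mathbf C$ of the regression function, one minimizes $s(\mathbf C(\mu(\eta)+\lambda\mathbf I/T)^{-1}\mathbf C^\top)$ with $\lambda>0$. The scalarization $s$ is $\log\det$, the trace, or $\lambda_{\max}$ for D-, A- and E-design. We call the objective *full-parameter* if $\mathbf C$ is invertible on the span.

## 3 Experiment Design: Problem Statement

### 3.1 Loss Function

More generally, let $I(x,a)$ and $b$ lie in a finite-dimensional Euclidean space $\mathsf E$, and let
$$F(\eta)=U(\mu(\eta)+b/T),\qquad F(\eta^*)=\min_{q\in\mathcal P}F(q).$$
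The gap of a design is $\Delta_T=\mathbb E F(\eta_T)-F(\eta^*)$, and $\Delta_T^*$ is its infimum over all designs. Put $U^*=\min_KU$ and $\mathcal M=\arg\min_KU$.

**Assumption 1 (Regularity).** The function $U:\mathsf E\to\mathbb R\cup\{\infty\}$ is convex, lower semicontinuous, and finite in a neighborhood of $\mathcal M$. On distributions over possible trajectories, $F$ is at most a fixed polynomial in $T$.

**Assumption 2 (Smoothness).** The function $U$ has a Lipschitz Hessian in a neighborhood of $\mathcal M$.

Assumption 1 is in force throughout. Full-parameter D-, A- and E-design satisfy it, with $U=\infty$ outside the positive definite cone. Indeed, the uniform policy has positive definite expected information, and $F=O(T)$. Full-parameter D- and A-design also satisfy Assumption 2, with a positive definite Hessian.

If the regularizer is held fixed, it can be absorbed into $U$. Assumption 1, and Assumption 2 for D- and A-design, then hold for every $\mathbf C$ of full row rank.

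### 3.2 Residual Loss

The best value achievable after a displacement $z$ is
$$v(z)=\min_{m\in K}U(m+z).$$
This function is convex and finite near $0$. Fix $g\in\partial v(0)$, so that
$$R(m,z):=U(m+z)-U^*-\langle g,z\rangle\ge0\qquad(m\in K,\ z\in\mathsf E).\tag{1}$$
Let $m^*\in\mathcal M$. Taking $m=m^*$ in (1) gives $g\in\partial U(m^*)$. Taking $z=m^*-m$ gives $\langle g,m-m^*\rangle\ge0$ on $K$. In particular, under Assumption 2 we have $\nabla U=g$ on all of $\mathcal M$.

**Optimum.** Fix $m^\circ$ in the relative interior of $\mathcal M$. We use two faces of $K$.

- The face $K_0=\{m\in K:\langle g,m-m^\circ\rangle=0\}$ consists of the means that are optimal to first order. Let $\Gamma$ be the cone generated by $K_0-m^\circ$.
- The face $K_1$ is the smallest one containing $m^\circ$. Let $L=\operatorname{span}(K_1-m^\circ)$.

Then $\mathcal M\subseteq K_1\subseteq K_0$, the point $m^\circ$ is in the relative interior of $K_1$, and $L\subseteq\Gamma$. For $m\in\mathcal M$, define the *residual losses*
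$$\psi_1(m,z)=\max_{g'\in\partial v(0)}\langle g'-g,z\rangle,\qquad \psi_2(m,z)=\tfrac12\min_{h\in\Gamma}\langle z+h,\nabla^2U(m)(z+h)\rangle .$$
Statements about $\psi_k$ with $k=2$ always presuppose Assumption 2. We have $0\le\psi_k\le C|z|^k$. Both losses are unchanged when an element of $L$ is added to $z$, since $\Gamma+L=\Gamma$ and every $g'\in\partial v(0)$ is orthogonal to $L$.

## 4 Gaussian Plans: Limiting Design

A *plan* has a finite number $J$ of rounds. In round $j$ it picks $q_j$ from a fixed finite subset of $\mathcal P$, using earlier observations and its own randomness. It then observes $\xi_j\sim\mathcal N(0,\Sigma(q_j))$. Its output is
$$M=\frac1J\sum_{j=1}^J\mu(q_j),\qquad Z=\frac1{\sqrt J}\sum_{j=1}^J\xi_j .$$
The plan is *admissible* if $M\in\mathcal M$ almost surely. Define
$$\kappa_k=\inf_{\text{admissible plans}}\mathbb E\,\psi_k(M,Z).\tag{2}$$
These constants are finite and do not involve $T$ or $b$.

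## 5 LATE-CORRECTION: Adaptive Design

**Variants of MARKOV-DESIGN.** After an arbitrary first episode, the ONE-STEP variant picks $q_{t+1}$ to minimize $\langle\nabla F(\eta_t),q\rangle$ over $\mathcal P$. The EXACT variant minimizes $F(\frac t{t+1}\eta_t+\frac1{t+1}q)$. We assume that all subproblems are solved exactly, with arbitrary tie-breaking.

Both variants react to every fluctuation at once, even if the reaction creates noise that cannot be undone. The following algorithm postpones the reaction.

> **Algorithm 1: LATE-CORRECTION**
>
> **Require:** budget $T$ and an admissible plan with $J$ rounds.
> 1. Set $n=J\lfloor(T-\sqrt T\log T)/J\rfloor$ and $\alpha=1-n/T$.
> 2. For $j=1,\dots,J$, execute $q_j$ for $n/J$ episodes. Give the plan a Gaussian vector coupled to the fluctuation of these episodes (Appendix B.2).
> 3. **Convex RL:** compute $q'\in\arg\min_{q\in\mathcal P}F((1-\alpha)\eta_n+\alpha q)$.
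> 4. Execute $q'$ for the remaining $T-n$ episodes.

Step 3 is a convex program over $\mathcal D$. For $J=1$ no coupling is needed, and only two policies are deployed.

## 6 Convergence Theory

We begin with the existing algorithm, run without smoothing or special initialization.

**Theorem 1 (Convergence of MARKOV-DESIGN).** *For full-parameter D- or A-design there is a constant $C$, independent of $T$ and $\delta$, such that both variants satisfy*
$$\mathbb EF(\eta_T)-F(\eta^*)\le C/T .$$
*Moreover, let $\delta\in(0,1)$ and $T\ge C\log(2/\delta)$. With probability at least $1-\delta$, the gradient and Hessian of $F$ are bounded by $C$ on all segments $[\eta_t,\eta_{t+1}]$ with $C\log(2/\delta)\le t<T$, and*
$$F(\eta_T)-F(\eta^*)\le C\sqrt{\log(2/\delta)/T}.$$

Thus the constants that Mutný et al. conjectured to become polylogarithmic become bounded, after a number of episodes that does not depend on $T$. Our main result concerns all designs and all objectives of Section 3.

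**Theorem 2 (Exact constants).** *Under Assumption 1,*
$$\lim_{T\to\infty}\sqrt T\,\Delta_T^*=\kappa_1 .$$
*If Assumption 2 also holds, then $\kappa_1=0$ and*
$$\lim_{T\to\infty}T\,\Delta_T^*=\kappa_2 .$$
*In both cases, Algorithm 1 with any admissible plan satisfies $\limsup_T T^{k/2}\Delta_T\le\mathbb E\psi_k(M,Z)$.*

In particular, a number of policy switches independent of $T$ suffices to get arbitrarily close to the optimal constant. Often one switch is enough.

**Theorem 3 (One re-planning step).**

*(a) Suppose all $q\in\mathcal P$ with $\mu(q)\in\mathcal M$ have the same visitations $d(q)$, and let $q^*$ be one of them. Then*
$$\kappa_k=\mathbb E\,\psi_k(\mu(q^*),Z),\qquad Z\sim\mathcal N(0,\Sigma(q^*)),$$
*and Algorithm 1 with the one-round plan $q^*$ attains $\kappa_k$.*

*(b) Suppose Assumption 2 holds, $\mathcal M=\{m^*\}$ with $\nabla^2U(m^*)\succ0$, and $K_0=K_1$ (strict complementarity). Then*
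$$\kappa_2=\min\Big\{\sum_\tau q(\tau)\,\psi_2(m^*,I(\tau)-m^*)\ :\ q\in\mathcal P,\ \mu(q)=m^*\Big\}.\tag{3}$$
*This reduces to a linear program in $H|\mathcal X||\mathcal A|$ variables. Algorithm 1, with a minimizer as its one-round plan, satisfies*
$$\frac{\kappa_2}T-O(T^{-3/2})\ \le\ \Delta_T^*\ \le\ \Delta_T\ \le\ \frac{\kappa_2}T+O(T^{-3/2}\log T).$$

For $k=1$, part (a) says that $\kappa_1=\mathbb E\max_{g'\in\partial v(0)}\langle g',Z\rangle$, the Gaussian width of the set of dual solutions. All proofs are in Appendices A and B.

## 7 Examples

In both examples, the first action determines the law of one random observation, so $H=2$ suffices.

**Immediate correction can be polynomially slower.** Consider D-design in $\mathbb R^2$ with $\mathbf C=\mathbf I$ and diagonal information matrices, written as pairs. Each action has two equally likely outcomes.

| Action | Outcomes |
|---|---|
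| $a_0$ | $(4,0)$ or $(0,4)$ |
| $a_1$ | $(8,0)$ or $(0,0)$ |
| $a_2$ | $(0,8)$ or $(0,0)$ |

Here $K=K_0=K_1$ is the segment from $(4,0)$ to $(0,4)$, and $m^*=(2,2)$. On diagonal matrices, $\psi_2=(z_1+z_2)^2/16$. Action $a_0$ has cost zero in (3), so Algorithm 1 achieves $\Delta_T=O(T^{-3/2}\log T)$.

Now run MARKOV-DESIGN. The two accumulated entries always differ by a multiple of $4$. When they differ, both variants play $a_1$ or $a_2$. When they are equal, playing $a_0$ makes them differ. Hence at least $\lfloor T/2\rfloor$ episodes use $a_1$ or $a_2$.

It follows that $u=\frac12\operatorname{tr}\mu(\eta_T)\in[0,4]$ has mean $2$ and variance at least $4\lfloor T/2\rfloor/T^2$. We have $F(\eta_T)\ge-2\log(u+\lambda/T)$ and $F(\eta^*)=-2\log(2+\lambda/T)$. For $T\ge\lambda$, the second derivative in $u$ is at least $2/25$. Both variants therefore have
$$\Delta_T\ge\frac{2(T-1)}{25T^2}.$$
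If $a_0$ is removed, (3) gives $\kappa_2=1$. So no design can improve the order $1/T$ of Theorem 1 in general.

**Several rounds can be necessary.** Let $U=\|\cdot\|_\infty$ on $\mathbb R^N$ with $N\ge2$ and $b=0$. Let action $i$ yield $\pm e_i$ with equal probabilities. Then $K=\{0\}$ and, taking $g=0$, $\psi_1=\|z\|_\infty$.

A one-round plan with action weights $w$ has independent coordinates $Z_i\sim\mathcal N(0,w_i)$. Either some $w_i\ge N^{-1/2}$, or at least $\sqrt N/2$ weights are at least $1/(2N)$. In both cases its cost is $\Omega(\sqrt{\log N/N})$.

Instead, always play the coordinate of $S_t=\sum_{i\le t}I(\tau_i)$ with the smallest absolute value. By induction, all but one of the coordinates have absolute value at least $\|S_t\|_\infty-1$. Since $\mathbb E|S_T|^2=T$, we get $\mathbb E\|S_T\|_\infty\le1+\sqrt{T/(N-1)}$. Theorem 2 then gives $\kappa_1\le(N-1)^{-1/2}$. Restricting (2) to one round can thus lose an unbounded factor.

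## 8 Conclusion

We determined the leading term of the optimal expected gap for experiment design in a known finite Markov chain. For full-parameter D- and A-design, MARKOV-DESIGN has the best possible worst-case order but can miss the optimal constant.

Three limitations remain. The constants in our error terms depend on the instance. Singular optimal information matrices with a vanishing regularizer fall outside Assumption 1. Finally, we give no efficient method to solve (2) beyond the cases of Theorem 3.

---

# Supplementary Material

Positive constants $c,C$ depend only on the instance unless stated otherwise, and may change from line to line. For a design with history $\mathcal F_t$, put
$$\bar\mu_T=\frac1T\sum_{t\le T}\mu(q_t),\qquad W_t=\sum_{i\le t}\big(I(\tau_i)-\mu(q_i)\big).$$
The martingale $W$ has bounded increments. The Azuma-Hoeffding inequality gives $\mathbb P(|W_t|>u)\le Ce^{-cu^2/t}$ and hence $\mathbb E|W_t|^4\le Ct^2$. The same bounds hold conditionally for increments of $W$. Likewise, $\mathbb E|Z|^4\le C$ uniformly over all plans.

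Since $\mathbb EW_T=0$ and $F(\eta^*)=v(b/T)$,
$$\Delta_T=\mathbb E\,R\Big(\bar\mu_T,\frac{W_T+b}T\Big)-r_T,\qquad r_T=\min_{m\in K}R(m,b/T).\tag{4}$$
Here $0\le r_T\le R(m^\circ,b/T)=O(T^{-k})$.

## A Additional Results

### A.1 Local expansion of the objective

**Lemma 1 (Residual loss).** *Let $\epsilon_j\to0^+$ and $z_j\to z$.*

*(a) If $m_j\in K$ and $m_j\to m$, then $\liminf\epsilon_j^{-k}R(m_j,\epsilon_jz_j)$ is at least $\psi_k(m,z)$ when $m\in\mathcal M$, and is infinite otherwise.*

*(b) If $m\in\mathcal M$, $\alpha_j\to0^+$ and $\epsilon_j/\alpha_j\to0$, then*
$$\limsup\ \epsilon_j^{-k}\min_{m'\in K}R\big((1-\alpha_j)m+\alpha_jm',\epsilon_jz_j\big)\le\psi_k(m,z).$$

*(c) The function $\psi_k$ is continuous on $\mathcal M\times\mathsf E$.*

*Proof.* (a) If $m\notin\mathcal M$, lower semicontinuity gives $\liminf R\ge U(m)-U^*>0$. So let $m\in\mathcal M$. For $k=1$, apply (1) with each $g'\in\partial v(0)$ in place of $g$.

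For $k=2$, let $Q=\nabla^2U(m)$. The gradient is constant on the convex set $\mathcal M$, so $Q(m-m^\circ)=0$. The cone $\Gamma$ is polyhedral, so some $h$ attains $\psi_2(m,z)$. Put $\bar z=z+h$ and $w=Q\bar z$. Optimality gives $\langle w,h\rangle=0$ and $\langle w,\cdot\rangle\ge0$ on $\Gamma$.

A vertex $\nu$ of $K_0$ has $\langle g+\epsilon_jw,\nu-m\rangle=\epsilon_j\langle w,\nu-m^\circ\rangle\ge0$. Every other vertex of $K$ has $\langle g,\nu-m\rangle>0$. Hence $\langle g+\epsilon_jw,m_j-m\rangle\ge0$ for large $j$.

Now bound $U(m_j+\epsilon_jz_j)$ from below by the tangent plane at $m+\epsilon_j\bar z$, where the gradient is $g+\epsilon_jw+O(\epsilon_j^2)$. Since $m_j\to m$, this gives
$$R(m_j,\epsilon_jz_j)\ge\epsilon_j^2\big(\tfrac12\langle w,\bar z\rangle+\langle w,z_j-\bar z\rangle-o(1)\big).$$
The first term in the bracket is $\psi_2(m,z)$. The second tends to $-\langle w,h\rangle=0$.

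(b) Put $s_j=\epsilon_j/\alpha_j$. For $k=1$, joint convexity of $R$ and $R(m,0)=0$ bound the expression by
$$s_j^{-1}\big(v(s_jz_j)-v(0)\big)-\langle g,z_j\rangle .$$
This tends to $\psi_1(m,z)$, because $v$ is Lipschitz near $0$ and its directional derivative is the support function of $\partial v(0)$.

For $k=2$, take $m'=m^\circ+s_jh$, which lies in $K_0$ for large $j$. Expand $U$ to second order at $(1-\alpha_j)m+\alpha_jm^\circ\in\mathcal M$, and use $\langle g,h\rangle=0$.

(c) This is clear for $\psi_1$. As an infimum of continuous functions, $\psi_2$ is upper semicontinuous. Let $(m_j,z_j)\to(m,z)$ in $\mathcal M\times\mathsf E$. By (b), there are $\epsilon_j\le1/j$ and $m_j'\in K$ within $1/j$ of $m_j$ with $\epsilon_j^{-2}R(m_j',\epsilon_jz_j)\le\psi_2(m_j,z_j)+1/j$. Part (a) now gives lower semicontinuity. ∎

### A.2 Relating covariances and visitations

**Lemma 2 (Total variance).** *Let $\Pi$ be the orthogonal projection onto $L^\perp$. There is an affine map $\Lambda$ such that $\Pi\Sigma(q)\Pi=\Lambda(d(q))$ whenever $\mu(q)\in K_1$.*

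*Proof.* The visitations with mean information in $K_1$ form a face of $\mathcal D$. The only inequalities defining $\mathcal D$ are nonnegativity constraints. So this face consists of all $d\in\mathcal D$ supported in $\mathcal S$, where $\mathcal S$ is the support of a relative interior point of the face.

Let $\pi^\circ$ be the Markov policy of that point. Let $V_h(x)$ be its value function for the vector reward $\Pi I(x,a)$, with $V_H=0$. For $(h,x,a)\in\mathcal S$, modify $\pi^\circ$ to play $a$ at $(h,x)$. The support stays in $\mathcal S$, so the mean of $\Pi I(\tau)$ remains $\Pi m^\circ$. Since $(h,x)$ is reached with positive probability,
$$V_h(x)=\Pi I(x,a)+\sum_{x'}p(x'|x,a)V_{h+1}(x').$$
If $\mu(q)\in K_1$, the trajectory stays in $\mathcal S$ almost surely. Telescoping gives
$$\Pi I(\tau)=V_0(x_0)+\sum_{h=0}^{H-2}\big(V_{h+1}(x_{h+1})-\mathbb E[V_{h+1}(x_{h+1})\mid x_h,a_h]\big).$$
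The terms are uncorrelated, so we may take
$$\Lambda(d)=\operatorname{Cov}_{p_0}V_0+\sum_{h,x,a}d_h(x,a)\operatorname{Cov}_{p(\cdot|x,a)}V_{h+1}.\qquad∎$$

## B Formal Results and Proofs

### B.1 MARKOV-DESIGN: Proofs

After a change of coordinates, $U(m)$ is $-\log\det m$ or $\operatorname{tr}m^{-1}$ on $N\times N$ matrices, and $b\succ0$. The minimizer $m^*\succ0$ is unique. Write $I_t=I(\tau_t)$, $\mu_t=\mu(q_t)$ and $y_t=\mu(\eta_t)+b/T$, so that
$$y_{t+1}=y_t+\frac{I_{t+1}+b/T-y_t}{t+1}.$$
Put $\tilde y_t=y_t$ for ONE-STEP and $\tilde y_t=(ty_t+\mu_{t+1}+b/T)/(t+1)$ for EXACT. In both cases $|\tilde y_t-y_t|\le C/t$, and first-order optimality gives
$$\mu_{t+1}\in\arg\min_{m\in K}\langle\nabla U(\tilde y_t),m\rangle .\tag{5}$$

**Lemma 3 (Conditioning).** *There is $a>0$ such that the event $\mathcal G_t=\{y_t\succeq a\mathbf I\}$ satisfies $\mathbb P(\mathcal G_t^c)\le Ce^{-ct}$ for all $1\le t\le T$.*

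*Proof.* Let $V_t=\mathbf I+ty_t$. Let $A=ty_t$ for ONE-STEP and $A=(t+1)\tilde y_t$ for EXACT. Then $V_t\preceq\mathbf I+A\preceq CV_t$.

The matrix $-\nabla U(\tilde y_t)$ is a positive multiple of $A^{-\gamma}$, where $\gamma=1$ for D-design and $\gamma=2$ for A-design. With $\ell=\lambda_{\min}(A)$, (5) gives
$$\ell^\gamma\operatorname{tr}(A^{-\gamma}\mu_{t+1})\ge\ell^\gamma\operatorname{tr}(A^{-\gamma}m^*)\ge\lambda_{\min}(m^*).$$
For $u\ge\ell$ we have $(\ell/u)^\gamma\le(1+\ell)/(1+u)$. Hence
$$\ell^\gamma A^{-\gamma}\preceq(1+\ell)(\mathbf I+A)^{-1}\preceq C\lambda_{\min}(V_t)V_t^{-1}.$$
So $\zeta_{t+1}=\lambda_{\min}(V_t)\operatorname{tr}(V_t^{-1}I_{t+1})\in[0,C]$ has conditional mean at least $c$.

Next, $\det V_{t+1}\ge(1+\operatorname{tr}(V_t^{-1}I_{t+1}))\det V_t$, and this trace is bounded. Since $(\det V_t)^{1/N}\ge\lambda_{\min}(V_t)$,
$$(\det V_{t+1})^{1/N}\ge(\det V_t)^{1/N}+c\,\zeta_{t+1}.$$
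By Azuma-Hoeffding, $\det V_t\ge(ct)^N$ outside an event of probability $Ce^{-ct}$. As $\lambda_{\max}(V_t)\le Ct$, this implies $\lambda_{\min}(V_t)\ge ct$, and so $\lambda_{\min}(y_t)\ge c-1/t$. Small values of $t$ are absorbed into $C$. ∎

**Proof of Theorem 1.** We may assume $a\le\lambda_{\min}(m^*)$. On $\mathcal G_t$, the points $y_t,\tilde y_t,y_{t+1},m^*$ lie in the set $\{\frac a2\mathbf I\preceq y\preceq C\mathbf I\}$. On this set, $U$ has bounded derivatives and is strongly convex.

Let $B(y)=U(y)-U^*-\langle g,y-m^*\rangle$. For some $\theta\in(0,1)$, on the same set,
$$B(y)\ge c|y-m^*|^2,\qquad|\nabla B(y)|^2\le CB(y),\qquad\langle\nabla B(y),y-m^*\rangle\ge(1+\theta)B(y).$$
Let $\Theta$ be either $U$ or $B$. By (5) and $\langle g,\mu_{t+1}-m^*\rangle\ge0$, we have $\langle\nabla\Theta(y_t),\mu_{t+1}-m^*\rangle\le C/t$ on $\mathcal G_t$. Smoothness and $t\le T$ then give, on $\mathcal G_t$,
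$$\Theta(y_{t+1})\le\Theta(y_t)-\frac{\langle\nabla\Theta(y_t),y_t-m^*\rangle}{t+1}+\frac{\langle\nabla\Theta(y_t),I_{t+1}-\mu_{t+1}\rangle}{t+1}+\frac C{t^2}.\tag{6}$$

*Expectation.* Let $\beta_t=B(y_t)\mathbf 1_{\mathcal G_t}\in[0,C]$. Square (6) with $\Theta=B$. The noise term has conditional mean zero, and the event $\mathcal G_t^c$ contributes at most $Ce^{-ct}$. Therefore
$$\mathbb E\beta_{t+1}^2\le\Big(1-\frac{1+\theta}{t+1}\Big)^2\mathbb E\beta_t^2+\frac{C\,\mathbb E\beta_t}{t^2}+\frac C{t^4}.$$
Use $C\beta_t/t^2\le\theta\beta_t^2/(2t)+C'/t^3$. For $t$ beyond a constant, this yields
$$\mathbb E\beta_{t+1}^2\le\Big(1-\frac{2+\theta}t\Big)\mathbb E\beta_t^2+\frac C{t^3}.$$
Since $(1-2/t)t^{-2}\le(t+1)^{-2}$, induction gives $\mathbb E\beta_t^2\le C/t^2$.

The polytope $K$ has finitely many vertices. So when $\tilde y_t$ is within a fixed small distance of $m^*$, every minimizer in (5) lies in $K_0$. Markov's inequality and Lemma 3 give $\mathbb P(\mu_{t+1}\notin K_0)\le C/t^2$. Hence $\sum_t\mathbb E\langle g,\mu_t-m^*\rangle\le C$. By (4),
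$$\Delta_T\le\mathbb EB(y_T)+\mathbb E\langle g,\bar\mu_T-m^*\rangle\le\mathbb E\beta_T+CT\,\mathbb P(\mathcal G_T^c)+C/T\le C/T.$$

*High probability.* By Lemma 3, with probability at least $1-\delta/2$, all $\mathcal G_t$ with $t_0\le t\le T$ hold, where $t_0=\lceil C\log(2/\delta)\rceil$. This gives the bounds on the gradient and Hessian.

Take $\Theta=U$ in (6) and use $\langle\nabla U(y_t),y_t-m^*\rangle\ge U(y_t)-U^*$. Multiply by $t+1$ and sum from $t_0$. The martingale differences $\mathbf 1_{\mathcal G_t}\langle\nabla U(y_t),I_{t+1}-\mu_{t+1}\rangle$ are bounded. So, with probability at least $1-\delta$,
$$T(U(y_T)-U^*)\le C\big(t_0+\log T+\sqrt{T\log(2/\delta)}\big).$$
Finally, $t_0\le\sqrt{Tt_0}$, and $F(\eta^*)\ge U^*-C/T$ by (1). ∎

### B.2 Upper bound: Proofs

We first specify the coupling in Algorithm 1. Fix one of the finitely many laws $q$ used by the plan. By the central limit theorem, the normalized fluctuation
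$$(n/J)^{-1/2}\sum_{i\le n/J}\big(I(\tau_i)-\mu(q)\big)$$
can be coupled with $\xi\sim\mathcal N(0,\Sigma(q))$ so that their difference tends to zero in probability. After round $j$, draw $\xi_j$ from its conditional law given the observed fluctuation.

The sequence $(q_j,\xi_j)$ then has exactly the law prescribed by the plan. In particular, $M\in\mathcal M$ almost surely. Moreover, $Z_T:=(W_n+b)/\sqrt T$ satisfies $Z_T-Z\to0$ in probability.

**Lemma 4 (Cost of the last phase).** *Let $\mathcal G=\{|W_n|\le\sqrt T(\log T)^{3/4}\}$ and*
$$\rho_T(m,z)=\min_{m'\in K}R\big((1-\alpha)m+\alpha m',z/\sqrt T\big).$$
*For large $T$, Algorithm 1 satisfies*
$$\Delta_T\le\mathbb E[\rho_T(M,Z_T)\mathbf 1_{\mathcal G}]+C(\alpha/T)^{k/2}.$$

*Proof.* We have $(1-\alpha)\mu(\eta_n)=(1-\alpha)M+W_n/T$. So $\mu(q')$ attains the minimum in $\rho_T(M,Z_T)$.

Write $F(\eta_T)=U(y+e)$, where $e=(W_T-W_n)/T$ and $y$ is $\mathcal F_n$-measurable. Then $|e|\le C\alpha$, $\mathbb E[e|\mathcal F_n]=0$ and $\mathbb E[|e|^2|\mathcal F_n]\le C\alpha/T$.

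On $\mathcal G$, both $y$ and $y+e$ are within $C\alpha$ of $\mathcal M$. There, $U$ is Lipschitz, and for $k=2$ it has a bounded Hessian. Adding $e$ therefore increases the conditional expectation in (4) by at most $C(\alpha/T)^{k/2}$.

The probability of $\mathcal G^c$ decays faster than every power of $T$. Its contribution is negligible by Assumption 1. ∎

**Proof of Theorem 2, upper bound.** We have $\alpha\to0$ and $\alpha\sqrt T\to\infty$. By Lemma 1(b,c) and compactness, for each of the finitely many values $m$ of $M$ and each $u>0$,
$$\limsup_T\ \sup_{|z|\le u}\big(T^{k/2}\rho_T(m,z)-\psi_k(m,z)\big)\le0.$$
On $\mathcal G$, the choice $m'=M$ gives $T^{k/2}\rho_T(M,Z_T)\le C|Z_T|^k$. The right side is uniformly integrable, since $\mathbb E|Z_T|^4\le C$.

As $(M,Z_T)$ converges in law to $(M,Z)$, Lemma 4 gives $\limsup T^{k/2}\Delta_T\le\mathbb E\psi_k(M,Z)$. Taking the infimum over plans, $\limsup T^{k/2}\Delta_T^*\le\kappa_k$. Under Assumption 2, $\partial v(0)=\{g\}$, so $\kappa_1=0$. ∎

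### B.3 Lower bound: Proofs

A *vertex* design or plan uses only vertices of $\mathcal P$. Any design can draw a random vertex with mean $q_t$ before each episode, which leaves the law of $\eta_T$ unchanged. It therefore suffices to consider vertex designs. We first replace them by a Gaussian plan, and then make that plan admissible.

**Lemma 5 (Gaussian comparison).** *Let $\varphi$ be bounded and Lipschitz on $\mathsf E\times\mathsf E$, and let $\varepsilon>0$. For every sufficiently large $J$, there is a $J$-round vertex plan such that, for all sufficiently large $T$ and all vertex designs,*
$$\mathbb E\varphi(M,Z)\le\mathbb E\varphi(\bar\mu_T,W_T/\sqrt T)+\varepsilon .$$

*Proof.* Here $C$ may depend on $\varphi$ and $\varepsilon$, but not on $J$ or $T$. For a vertex $q$, let $\chi_q=(\mu(q)/J,\ \xi/\sqrt J)$ with $\xi\sim\mathcal N(0,\Sigma(q))$. Define
$$u_J=\varphi,\qquad u_{j-1}(\omega)=\min_q\mathbb Eu_j(\omega+\chi_q).$$
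The minimizing choices form a plan of value $u_0(0)$. Every $u_j$ inherits the bound and the Lipschitz constant of $\varphi$.

Convolve all $u_j$ with one smooth, compactly supported probability density, narrow enough that the results $\tilde u_j$ satisfy $|\tilde u_j-u_j|\le\varepsilon/3$. Their derivatives up to order three are bounded by $C$. Convolution preserves the inequality $u_{j-1}(\omega)\le\mathbb Eu_j(\omega+\chi_q)$ for each $q$. Taylor's formula thus gives
$$\tilde u_{j-1}\le\tilde u_j+J^{-1}\min_q\mathcal L_q\tilde u_j+CJ^{-3/2},\tag{7}$$
where $\mathcal L_qu=\langle\mu(q),\nabla_mu\rangle+\frac12\operatorname{tr}(\Sigma(q)\nabla_z^2u)$.

For a vertex design with $T\ge J$, put $t_j=\lfloor jT/J\rfloor$ and
$$\omega_j=\Big(\frac1T\sum_{t\le t_j}\mu(q_t),\ \frac{W_{t_j}}{\sqrt T}\Big).$$
Let $\mathbb E'$ denote expectation given $\mathcal F_{t_{j-1}}$. The first component of $\omega_j-\omega_{j-1}$ is $O(1/J)$. The second has conditional mean zero, covariance $T^{-1}\sum_{t_{j-1}<t\le t_j}\mathbb E'\Sigma(q_t)$, and third absolute moment $O(J^{-3/2})$. Expanding at $\omega_{j-1}$ and then using (7),
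$$\begin{aligned}\mathbb E'\tilde u_j(\omega_j)&\ge\tilde u_j(\omega_{j-1})+\frac1T\sum_{t_{j-1}<t\le t_j}\mathbb E'\mathcal L_{q_t}\tilde u_j(\omega_{j-1})-CJ^{-3/2}\\&\ge\tilde u_{j-1}(\omega_{j-1})-CJ^{-3/2}-C/T.\end{aligned}$$
Summing over $j$ gives $\mathbb E\varphi(\omega_J)\ge u_0(0)-2\varepsilon/3-CJ^{-1/2}-CJ/T$. ∎

**Lemma 6 (Repair).** *Consider a sequence of vertex plans with $J\to\infty$ and $\operatorname{dist}(M,\mathcal M)\to0$ in probability. There are admissible plans, coupled with them, whose outputs satisfy $(M',Z')-(M,Z)\to0$ in probability.*

*Proof.* Fix $\varepsilon\in(0,1)$ and let $J'=J+\lceil\varepsilon J\rceil$. Call a set $A\subseteq\{1,\dots,J\}$ *completable* if
$$\sum_{j\in A}\mu(q_j)+(J'-|A|)\,m'\in J'\mathcal M\quad\text{for some }m'\in K .$$
The empty set is completable. By convexity of $K$, subsets of completable sets are completable.

The new plan runs the old one as a subroutine. It executes round $j$ if the rounds executed so far, together with $j$, are completable. Otherwise it simulates $\xi_j$ with its own randomness. Once the old plan ends, with executed set $A$, it appends $J'-|A|$ rounds of a law whose mean is a completing point $m'$. This law is chosen as a function of the executed vertices, so only finitely many laws occur. The new plan has $J'$ rounds and is admissible.

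We show that few rounds are simulated. Suppose $|M-\tilde m|\le\delta$ for some $\tilde m\in\mathcal M$, and let $A_1=\{j:\mu(q_j)\in K_1\}$. Take an affine function that is nonnegative on $K$ and vanishes there exactly on $K_1$. It is at most $C\delta$ at $M$, and at least $c$ at each vertex mean outside $K_1$. Hence $J-|A_1|\le C\delta J$. Consequently,
$$e=\sum_{j\in A_1}(\mu(q_j)-\tilde m)\in L\qquad\text{satisfies}\qquad|e|\le C\delta J.$$

Take $\delta=c\varepsilon$ with $c$ small. Then $m'=m^\circ-e/(J'-|A_1|)$ lies in $K_1$, because $m^\circ$ is in its relative interior. This point completes $A_1$, since the total is
$$|A_1|\tilde m+(J'-|A_1|)m^\circ\in J'\mathcal M.$$
Conversely, every completable set is contained in $A_1$, because $K_1$ is a face containing $\mathcal M$. So the executed set is exactly $A_1$.

Let $n_*$ count the simulated and the appended rounds. Always $n_*\le3J$, and $n_*\le C\varepsilon J+1$ with probability tending to one. We have $|M'-M|\le Cn_*/J$. Each round is classified before its Gaussian vector is drawn, so orthogonality of martingale differences gives
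$$\mathbb E|\sqrt{J'}Z'-\sqrt JZ|^2\le C\,\mathbb En_*.$$
Therefore $\limsup\mathbb E[|M'-M|+|Z'-Z|^2]\le C\varepsilon$. Let $\varepsilon\to0$ sufficiently slowly along the sequence. ∎

**Proof of Theorem 2, lower bound.** Let $\ell=\liminf T^{k/2}\Delta_T^*$, which is finite by the upper bound. Extend $\psi_k$ continuously to $K\times\mathsf E$ by projecting its first argument onto $\mathcal M$.

For each integer $i\ge1$, choose a bounded Lipschitz $\varphi_i$ that vanishes for $|z|\ge i+1$ and satisfies, on $K\times\mathsf E$,
$$0\le\varphi_i(m,z)\le\psi_k(m,z)+i\operatorname{dist}(m,\mathcal M).$$
We also require the second inequality to be tight up to $1/i$ when $|z|\le i$. Such a function exists by uniform approximation on a compact set and a cutoff in $z$.

By Lemma 1(a), compactness and $R\ge0$, for all large $T$,
$$T^{k/2}R\big(m,\,z/\sqrt T+b/T\big)\ge\varphi_i(m,z)-1/i\qquad\text{on }K\times\mathsf E .$$
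Combine this with (4) and Lemma 5. We obtain a vertex plan with at least $i$ rounds and $\mathbb E\varphi_i(M,Z)\le\ell+2/i$. Hence
$$\mathbb E\big[\big(\psi_k(M,Z)+i\operatorname{dist}(M,\mathcal M)\big)\mathbf 1\{|Z|\le i\}\big]\le\ell+3/i .$$
Since $\mathbb E|Z|^4\le C$, as $i\to\infty$ we get $\operatorname{dist}(M,\mathcal M)\to0$ in probability and $\limsup_i\mathbb E\psi_k(M,Z)\le\ell$.

Apply Lemma 6. Continuity of $\psi_k$ and the uniform fourth-moment bounds give $\mathbb E\psi_k(M',Z')-\mathbb E\psi_k(M,Z)\to0$. The repaired plans are admissible, so $\kappa_k\le\ell$. ∎

### B.4 One re-planning step: Proofs

**Proof of Theorem 3(a).** Consider any admissible plan. Almost surely, every $\mu(q_j)$ lies in the face $K_1$, and $\frac1J\sum_jd(q_j)=d(q^*)$. By Lemma 2,
$$\frac1J\sum_j\Pi\Sigma(q_j)\Pi=\Pi\Sigma(q^*)\Pi\qquad\text{almost surely.}$$
For $w\in L^\perp$, successive conditioning gives
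$$\mathbb E\exp\Big(\langle w,Z\rangle-\frac1{2J}\sum_j\langle w,\Sigma(q_j)w\rangle\Big)=1 .$$
The subtracted term is deterministic, so $\Pi Z\sim\mathcal N(0,\Pi\Sigma(q^*)\Pi)$. Since $M=\mu(q^*)$ and $\psi_k(M,Z)=\psi_k(M,\Pi Z)$, all admissible plans have the same cost. Theorem 2 completes the proof. ∎

**Proof of Theorem 3(b).** Now $\Gamma=L$. So $\psi=\psi_2(m^*,\cdot)$ is a quadratic form with $\psi(z)=\psi(\Pi z)$, and the minimizer $h(z)\in L$ in its definition is linear in $z$.

Let $\sigma(q)=\mathbb E_q\psi(I(\tau)-m^*)$, and let $\bar\kappa$ be the minimum in (3). When $\mu(q)=m^*$, the value $\sigma(q)$ is linear in $\Pi\Sigma(q)\Pi$. By Lemma 2, (3) is therefore a linear program over $\mathcal D$.

*Upper bound.* On $\mathcal G$, the vector $z=(W_n+b)/T$ is $o(\alpha)$. Hence $m'=m^*+h(z)/\alpha\in K_1$ for large $T$. With this choice, Taylor's formula gives $\rho_T(m^*,Z_T)\le\psi(z)+C|z|^3$. Moreover,
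$$\mathbb E\psi(z)=\frac{n\bar\kappa+\psi(b)}{T^2},\qquad\mathbb E|z|^3=O(T^{-3/2}).$$
Lemma 4 gives $\Delta_T\le\bar\kappa/T+O(T^{-3/2}\log T)$.

*Lower bound.* Let $B(y)=U(y)-U^*-\langle g,y-m^*\rangle$, so that
$$R(m,z)=B(m+z)+\langle g,m-m^*\rangle.$$
By convexity and $\nabla^2U(m^*)\succ0$,
$$B(y)\ge c\min\{|y-m^*|^2,|y-m^*|\}.\tag{8}$$

For small $z$, let $m_z$ attain $v(z)$. Since $R(m_z,z)\le R(m^*,z)\le C|z|^2$, (8) gives $|m_z-m^*|\le C|z|$. The point $m_z$ minimizes $\langle\nabla U(m_z+z),\cdot\rangle$ over $K$, and this gradient is close to $g$. So $m_z\in K_0=K_1$, and Taylor's formula yields
$$R(m,z)\ge R(m_z,z)\ge\psi(z)-C|z|^3\qquad(m\in K).$$
After enlarging $C$, this holds for all $z$, since $R\ge0$. By (4), every design satisfies
$$\Delta_T\ge T^{-2}\,\mathbb E\psi(W_T)-O(T^{-3/2}).\tag{9}$$

We have $\psi(m-m^*)\le C\langle g,m-m^*\rangle$ on $K$. Indeed, this holds at the vertices, because the left side vanishes on $K_0$, and it extends by convexity. Let $\bar q=\mathbb E\eta_T\in\mathcal P$. Orthogonality of martingale differences gives
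$$\frac{\mathbb E\psi(W_T)}T=\frac1T\sum_t\mathbb E\big[\sigma(q_t)-\psi(\mu(q_t)-m^*)\big]\ge\sigma(\bar q)-C|\mu(\bar q)-m^*|.$$

Hoffman's (1952) bound states that the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. So $\bar q$ is within $C|\mu(\bar q)-m^*|$ of the feasible set of (3), and $\sigma(\bar q)\ge\bar\kappa-C|\mu(\bar q)-m^*|$.

We may assume $\Delta_T\le\bar\kappa/T$, since otherwise there is nothing to prove. Jensen's inequality in (4) then gives $R(\mu(\bar q),b/T)\le C/T$. By (8), $|\mu(\bar q)-m^*|\le C/\sqrt T$. Substituting into (9) gives $\Delta_T\ge\bar\kappa/T-O(T^{-3/2})$.

The two bounds and Theorem 2 show that $\kappa_2=\bar\kappa$. ∎
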